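# A Universal Privacy Filter: Composition without Privacy Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy filter cuts off an adaptive data analyst before a privacy budget is exceeded. Each known filter enforces one particular argument for privacy, and it may reject analysts who are private for other reasons. We show that a single filter can compete with all others. Our filter accepts $k$ arbitrary, adaptively chosen randomized queries, with no privacy parameters or sensitivity bounds attached, and it is $(\varepsilon_g,\delta_g)$-differentially private against every analyst. Suppose that some stopping rule would have made the interaction $(1,\delta)$-differentially private, for a polynomially small $\delta$. Then our filter gives the analyst everything that rule would have given on a random $\Theta(\varepsilon_g/\log(k/\delta_g))$ fraction of the data. The competing rule may inspect the dataset and may be tailored to the analyst's strategy, which our filter never sees. We also prove that this fraction is optimal up to a factor $O(\log(1/\delta))$, and that no filter restricted to halting has such a guarantee on large data universes. The construction is information theoretic and is not computationally efficient.

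## 1 Introduction

*Differential privacy* [DMNS06] asks that the output distribution of an algorithm change little when one person's record is added or removed. Its composition theorems let a curator answer many questions about one dataset while controlling the total risk. Rogers, Roth, Ullman and Vadhan [RRUV16] extended these theorems to an analyst who decides, in the light of earlier answers, how much privacy to spend next. They introduced the *privacy filter*, which ends the interaction before a budget is overspent, and the *privacy odometer*, which bounds the privacy loss as it accumulates.

Later work has made filters steadily more permissive. There are filters for Rényi and Gaussian privacy [FZ21, ST22, KTH23], filters that match advanced composition [WRRW23], filters that charge each person separately [FZ21], and filters that look at the answers [Pan23, TVC26a]. Filtering by exact composition is invalid in general [TKRH26, RHL+26], although for symmetric queries it fails by at most polylogarithmic factors [RHL+26]. Giving a filter more information about the interaction can improve it by an unbounded factor [TVC26b].

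However, all of these filters test a *sufficient* condition for privacy. An interaction can be private for many reasons: the queries concern different people, or most answers are uninformative [CL23], or the computation is stable on the data at hand [DL09]. Each new reason has needed its own accounting method. Consider the following analyst.

> **Example 1.** In each round, choose a model using the previous answers. Ask for the gradient of the empirical loss at that model, with Gaussian noise and without clipping.

The worst-case cost of the first query may be infinite, so a filter that charges worst-case costs halts immediately. Yet on the actual data, no single person may have much influence on the whole run.

Ideally, a filter would let the analyst continue whenever *any* privacy argument would. The difficulty is that approximate differential privacy is a property of the analyst's entire strategy, while a filter sees only one execution.

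> **Example 2.** Choose a record $u$ from the universe $\mathcal X$. Ask, without noise, whether $u$ belongs to the dataset.

If $u$ is uniformly random, this interaction is $(0,1/|\mathcal X|)$-differentially private. If $u$ is a chosen target, it has no privacy at all. The filter receives the same query in both cases.

In this paper we show that a universal filter nevertheless exists, and we determine its cost up to one logarithmic factor.

### 1.1 Our Results

We compare a filter with arbitrary *stopping rules*. A stopping rule answers queries faithfully until it chooses to halt. It may see the dataset and the analyst's code, and it needs to be private only for that one analyst. Formal definitions appear in Section 3.

**Theorem 1.1 (Universal filter).** *For every $k\ge1$, $\varepsilon_g\in(0,1]$ and $\delta_g\in(0,1/2]$, there are a filter and a rate*
$$\gamma=\Theta\!\left(\frac{\varepsilon_g}{\log(k/\delta_g)}\right)$$
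*with the following properties.*

1. *The filter is $(\varepsilon_g,\delta_g)$-differentially private against every analyst who submits $k$ arbitrary queries.*
2. *Suppose a stopping rule makes an analyst's interaction $(1,\delta)$-differentially private, where $\delta\le(\delta_g/3)^5/n$. Let $x$ be a dataset of size at most $n$. Any goal that the analyst attains with probability $p$ under that rule, run on a $\gamma$-subsample of $x$, is attained with probability at least $p-\delta_g$ under the filter, run on $x$.*

For independent samples from a population, a subsample is simply a smaller dataset. At a constant privacy budget, a logarithmic factor in data therefore pays for every accounting method at once, including methods not yet known. No parameter depends on the size of the universe or of the answers. The filter also comes with an odometer: its privacy loss after $t$ arbitrary queries is $O(\gamma\log(t/\delta_g))$, simultaneously for all $t$.

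One consequence concerns Example 1. The individual filter of [FZ21] charges a person their worst-case cost over all datasets. We show that it is enough for the leave-one-out costs *on a typical subsample of the actual data* to be small (Corollary 5.4).

Our second theorem shows that the loss of data is necessary. It applies even to a filter that only has to admit analysts who are already private.

**Theorem 1.2 (Informal; see Theorem 6.2).** *Fix any $\varepsilon>0$, however small, and take the dataset and the universe large enough. Suppose an $(\varepsilon_g,\delta_g)$-private filter reproduces every $(\varepsilon,\delta)$-private $k$-round interaction on a $\gamma$-subsample. Then*
$$\gamma=O\!\left(\frac{\varepsilon_g\log(1/\delta)}{\log(k/\delta_g)}\right).$$

Our filter may change the distribution of an answer instead of halting. Example 2 shows that this too is necessary (Proposition 6.1).

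The closest earlier work outside the filter literature is on *privacy wrappers* [JR13, CD20, KL23, LRSS25]. These privately evaluate a single untrusted function and are accurate when that function is well behaved. Composing one wrapper per round costs a factor of about $\sqrt k$ and forgets why the interaction was private as a whole. We borrow the idea of examining only subsets of the data from that literature and from [GKK+23], which compares output distributions on subsets. We also draw on Lipschitz extension of likelihoods [BCSZ18] and on amplification by subsampling [KLN+11]. The aim of stopping every bad program while leaving good ones unchanged, known as *transparency*, comes from runtime security [LBW05, DP10].

Two limitations remain. The upper and lower bounds differ by a factor $O(\log(1/\delta))$. The filter also takes time exponential in $n$ and has large constants, so it does not replace existing filters where those already apply.

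## 2 Privacy Preliminaries

A *dataset* is a subset of a finite universe $\mathcal X$. Two datasets are *neighbors* if one is obtained by adding a record to the other. We write $T+j$ and $T-j$ for adding and removing record $j$. The *$\gamma$-subsample* $x[\gamma]$ keeps each record of $x$ independently with probability $\gamma$. Logarithms are natural, and $(u)_+=\max(u,0)$.

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $x,y$ and all events $E$,
$$\mathbb P[\mathcal M(x)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(y)\in E]+\delta .$$

The *privacy loss* of an outcome $o$ is $\log(\mathbb P[\mathcal M(x)=o]/\mathbb P[\mathcal M(y)=o])$. Suppose that for all neighbors it is at most $\varepsilon$ in absolute value with probability $1-\delta$ over $o\sim\mathcal M(x)$. Then $\mathcal M$ is $(\varepsilon,\delta)$-DP. This stronger, pointwise guarantee is the one required in [RRUV16], and our main filter satisfies it.

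Iterating Definition 2.1 gives *group privacy*. If $x$ and $y$ differ by $d$ additions and removals, then
$$\mathbb P[\mathcal M(x)\in E]\le e^{d\varepsilon}\big(\mathbb P[\mathcal M(y)\in E]+d\delta\big).\tag{1}$$

**Lemma 2.2 (AboveThreshold; see [DR14, Section 3.6]).** *For $\varepsilon'\in(0,1]$ and $\beta\in(0,1/2]$ there are an integer $\rho=O(\log(k/\beta)/\varepsilon')$ and an algorithm that receives sensitivity-one functions $d_1,\dots,d_k$ one at a time, and after each one continues or halts. For every fixed sequence of functions, its halting time is $(\varepsilon',0)$-DP. Outside an event of probability $\beta$ determined by its own coins, it halts whenever $d_t(x)=0$ and continues whenever $d_t(x)\ge\rho$.*

## 3 Composition without Privacy Parameters

### 3.1 Definitions

A *query* is any randomized map $\mathcal M$ from datasets to a countable set of answers, specified by its probabilities $\mathcal M(a\mid x)$. An *analyst* chooses query $\mathcal M_t$ as a function of her coins $R$ and the earlier answers. Her *view* consists of $R$, the answers, and the halting signal if there is one. The dataset stays fixed throughout the interaction.

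**Definition 3.1 (Filter).** A *filter* holds a dataset and responds to each query with an answer or by halting. It does not see the analyst's code or coins. It is *$(\varepsilon_g,\delta_g)$-valid* for $k$ rounds if the view of every $k$-round analyst is $(\varepsilon_g,\delta_g)$-DP.

**Definition 3.2 (Stopping rule).** A *stopping rule* holding a dataset $T$ draws $a_t\sim\mathcal M_t(T)$ with fresh randomness in round $t$, and then either releases $a_t$ or halts. The decision may depend on $T$, the history, $a_t$, the analyst's code and coins, and coins of its own. The rule is *$(\varepsilon,\delta)$-private for* an analyst if that analyst's view is $(\varepsilon,\delta)$-DP as a function of $T$.

The filters of [RRUV16] are stopping rules, as are the filters at every level of the hierarchy of [TVC26b]. Systems that modify queries or keep hidden state also fit the model, since the analyst can submit the conditional law of the system's next answer as her query.

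A *goal* is a set of pairs $(R,\tau)$, where $\tau$ is a sequence of answers, that is closed under extending $\tau$. It is *attained* if the coins and the released answers belong to it. Examples are "at least $t$ queries are answered" and "one of the answers is an accurate classifier."

**Definition 3.3 (Universality).** A filter is *$(\gamma,\varepsilon,\delta,\beta)$-universal* on a dataset $x$ if, for every $k$-round analyst, every stopping rule that is $(\varepsilon,\delta)$-private for her, and every goal,
$$\mathbb P[\text{goal attained under the filter on }x]\ \ge\ \mathbb P[\text{goal attained under the rule on }x[\gamma]]-\beta .$$
It is *$(\gamma,\varepsilon,\delta,\beta)$-transparent* if this holds when we consider only the rule that never halts.

Transparency says that if the unfiltered interaction is $(\varepsilon,\delta)$-DP, then the filtered view on $x$ is within total variation distance $\beta$ of the unfiltered view on $x[\gamma]$. Our main upper bound gives universality, and our lower bounds assume only transparency.

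### 3.2 Focusing on Likelihoods

Fix the analyst's coins. A sequence of answers $\tau=(a_1,\dots,a_t)$ then determines the queries $\mathcal M_1,\dots,\mathcal M_{t+1}$. Its *likelihood* on a dataset $T$ is
$$p_T(\tau)=\prod_{u\le t}\mathcal M_u(a_u\mid T).$$

For a nonnegative function $f$ of answer sequences, write $f^+(\tau)=\sum_a f(\tau a)$. Suppose $f(\emptyset)=1$. We call $f$ a *flow* if $f^+=f$ and a *subflow* if $f^+\le f$. Each $p_T$ is a flow. An *antichain* is a set of sequences none of which is a proper prefix of another. The sum of a flow over an antichain is at most $1$.

After history $\tau$, a filter that has received the next query knows $p_T(\tau)$ and $p_T(\tau a)$ for all $T$ and $a$. Our filters use only these numbers.

### 3.3 A Basic Filter

For small universes and very small $\delta$, transparency follows by combining propose-test-release [DL09] with Lemma 2.2.

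**Theorem 3.4.** *Let $|\mathcal X|\ge2$, $\varepsilon,\varepsilon'\in(0,1]$ and $\delta_g\in(0,1/2]$. There is an $(\varepsilon+\varepsilon',\delta_g)$-valid filter that is $(1,\varepsilon,\delta,\delta_g)$-transparent on every dataset, where*
$$\log(1/\delta)=O\big(\log|\mathcal X|\cdot\log(k/\delta_g)/\varepsilon'\big).$$

*Proof.* Put $\eta=\delta_g/(2k)$, and take $\rho$ from Lemma 2.2 with $\beta=\delta_g/2$. In round $t$, after history $\tau$, call a dataset $S$ *unsafe* if it has a neighbor $S'$ with
$$\sum_a\big(p_S(\tau a)-e^\varepsilon p_{S'}(\tau a)\big)_+>\eta\,p_S(\tau).$$
Let $d_t(x)$ be the distance from $x$ to the unsafe datasets, capped at $\rho$. The filter passes $d_t$ to AboveThreshold and releases a draw from $\mathcal M_t(x)$ unless AboveThreshold halts.

For validity, fix the coins and neighbors $x,y$. The view with answers $\tau$ has probability $p_x(\tau)s_x(\tau)$, where $s_x(\tau)\le e^{\varepsilon'}s_y(\tau)$ is the probability of the corresponding halting time. It therefore suffices to bound
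$$\sum_\tau s_x(\tau)\big(p_x(\tau)-e^\varepsilon p_y(\tau)\big)_+ .$$
Views in which $x$ was unsafe in the last answered round contribute at most $\beta$. For each $t\ge1$, the other views with $t$ answers contribute at most $\eta$. The total is at most $\delta_g$.

For transparency, suppose the unfiltered interaction is $(\varepsilon,\delta)$-DP. Fix neighbors $S,S'$, and let $E$ be the event that $S'$ makes $S$ unsafe in some round. Consider the event that, in the first such round, the answer has a positive term in the defining sum. Applying privacy to this event gives $\eta\,\mathbb P_S[E]\le\delta$. If $S$ is within distance $\rho$ of $x$, then (1) gives $\mathbb P_x[E]\le e^\rho(\delta/\eta+\rho\delta)$. There are at most $(|\mathcal X|+1)^{\rho+1}$ such pairs. For $\delta$ as stated, $d_t(x)=\rho$ in all rounds except with probability $\delta_g/2$. So the filter halts with probability at most $\delta_g$. ∎

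The rest of the paper removes the dependence on $\mathcal X$, makes $\delta$ polynomial, and strengthens transparency to universality.

## 4 Concentration Preliminaries

**Theorem 4.1 (Ville's inequality [Vil39]).** *If $(N_t)$ is a nonnegative supermartingale with $N_0=1$, then with probability at least $1-\xi$ we have $N_t\le1/\xi$ for all $t$.*

We use it to show that a bounded process with little upward drift also has little downward drift, however long it runs.

**Lemma 4.2.** *Let $(r_t)_{t\ge0}$ be a nonnegative process adapted to $(\mathcal F_t)$, with $r_0=1$. Let $\bar r_t$ and $c_t\in(0,1]$ be $\mathcal F_{t-1}$-measurable, and suppose*
$$\mathbb E[r_t\mid\mathcal F_{t-1}]\le\bar r_t\le r_{t-1}/c_t .$$
*Let $\xi\in(0,1/2]$. With probability at least $1-\xi$, every $t$ such that $r_u,\bar r_u\le9$ for all $1\le u\le t$ satisfies*
$$\sum_{u\le t}|\bar r_u-r_{u-1}|\le27\sum_{u\le t}\log\frac1{c_u}+36\log\frac1\xi .$$

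*Proof.* The process $N_t=\prod_{u\le t}(9+r_u)/(9+\bar r_u)$ is a nonnegative supermartingale. We work on the event that it never exceeds $1/\xi$. Fix $t$ as in the statement, and put
$$H=\sum_{u\le t}\log\frac1{c_u},\qquad V^+=\sum_{u\le t}(\bar r_u-r_{u-1})_+,\qquad V^-=\sum_{u\le t}(r_{u-1}-\bar r_u)_+ .$$
Since $\bar r_u-r_{u-1}\le\bar r_u(1-c_u)\le9\log(1/c_u)$, we have $V^+\le9H$.

For $r,\bar r\in[0,9]$,
$$\log\frac{9+r}{9+\bar r}\ge\frac{(r-\bar r)_+}{18}-\frac{(\bar r-r)_+}{9}.$$
Summing this inequality over the rounds gives
$$\frac{V^-}{18}-\frac{V^+}9\le\log\prod_{u\le t}\frac{9+r_{u-1}}{9+\bar r_u}=\log\frac{10N_t}{9+r_t}\le2\log\frac1\xi .$$
Thus $V^-\le18H+36\log(1/\xi)$. Adding the bound on $V^+$ finishes the proof. ∎

## 5 A Universal Privacy Filter

Throughout this section we fix
$$\xi\in(0,1/6],\qquad \ell=\log(1/\xi),\qquad\theta=\xi^4,\qquad0<\gamma\le\frac1{1000\,\ell}.$$

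**Theorem 5.1.** *The filter $\mathtt{Univ}$ of Algorithm 1, which depends only on $\gamma$ and $\xi$, has the following properties.*

1. *Fix any analyst and any neighbors $z,z'$, and let $\mathtt{Loss}_t$ be the privacy loss of the view after $t$ rounds. With probability at least $1-3\xi$ over the interaction on $z$,*
$$|\mathtt{Loss}_t|\le2000\,\gamma\log\frac{t(t+1)}{\xi^2}\qquad\text{for all }t\ge1 .$$
2. *For every $\delta\ge0$ and every dataset $x$, the filter is $(\gamma,1,\delta,\beta)$-universal on $x$ with*
$$\beta=\xi+\frac{\gamma|x|\delta}{2\xi^4}.$$

Theorem 1.1 follows on taking $\xi=\delta_g/3$ and $\gamma=\varepsilon_g/(2000\log(k(k+1)/\xi^2))$.

The construction has two steps. First we extract from the likelihoods a subflow that changes little between neighbors and retains almost all of the mass that any private rule could release. Then we deal with the missing mass. We cannot simply halt with the missing probability, because one person may cause all of it in some round, and the halting time would expose that person. Instead we renormalize the answers, and halt according to the accumulated normalization. Lemma 4.2 will show that one person has little effect on this quantity, regardless of the number of rounds.

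### 5.1 The Private Part of a Likelihood

For a nonnegative vector $v=(v_T)$ indexed by datasets, define its *violation* at $T$ by
$$\Delta_T(v)=\max_{j\in T}\,(v_T-e\cdot v_{T-j})_+,\qquad\Delta_\emptyset(v)=0 .$$
For a dataset $U$ and a penalty $\Lambda\ge0$, let
$$\Phi_U(\Lambda,\tau)=\max\Big\{\mathbb E_{T\sim U[1/2]}\big[v_T-\Lambda\,\Delta_T(v)\big]\ :\ 0\le v_T\le p_T(\tau)\text{ for all }T\subseteq U\Big\}.$$
This is nonnegative, because $v=0$ is feasible. We average over the penalty and set
$$q_U(\tau)=\theta\int_0^{1/\theta}\Phi_U(\Lambda,\tau)\,d\Lambda,\qquad P_U(\tau)=\mathbb E_{T\sim U[1/2]}\,p_T(\tau).$$

**Lemma 5.2.** *For every dataset $U$:*

* *(a) $\frac\theta2P_U\le q_U\le P_U$.*
* *(b) $q_U$ is a subflow.*
* *(c) For every $i\notin U$, we have $q_{U+i}\le7q_U+\theta P_{U+i}$.*
* *(d) For every $v$ that is feasible at $\tau$, we have $q_U(\tau)\ge\mathbb E_{T\sim U[1/2]}[v_T-\Delta_T(v)/(2\theta)]$.*

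*Proof.* (a) The objective never exceeds $P_U(\tau)$. Since $\Delta_T(v)\le v_T$, the choice $v_T=p_T(\tau)$ gives $\Phi_U\ge(1-\Lambda)P_U$. Integrate this over $\Lambda\in[0,1]$.

(b) At the empty history, the all-ones vector is feasible and has no violation, so $q_U(\emptyset)=1$. Now fix $\Lambda$ and $\tau$, and let $v^a$ be a maximizer at $\tau a$. The vector $\sum_av^a$ is feasible at $\tau$, because each $p_T$ is a flow. Also $\Delta_T(\sum_av^a)\le\sum_a\Delta_T(v^a)$. Hence $\sum_a\Phi_U(\Lambda,\tau a)\le\Phi_U(\Lambda,\tau)$, and we integrate over $\Lambda$.

(c) Let $\Lambda\ge1$, and let $v$ be feasible for $U+i$. For each $T\subseteq U$,
$$v_{T+i}-\Lambda\Delta_{T+i}(v)\le v_{T+i}-(v_{T+i}-e\,v_T)_+\le e\,v_T .$$
Splitting according to whether $i$ is sampled, the objective for $U+i$ is therefore at most
$$\mathbb E_{T\sim U[1/2]}\Big[\frac{1+e}2\,v_T-\frac\Lambda2\,\Delta_T(v)\Big]\le\frac{1+e}2\,\Phi_U\Big(\frac\Lambda{1+e},\tau\Big).$$
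After a change of variable, penalties $\Lambda\ge1$ contribute at most $\frac{(1+e)^2}2q_U\le7q_U$ to $q_{U+i}$. Penalties $\Lambda<1$ contribute at most $\theta P_{U+i}$.

(d) Use the same $v$ for every $\Lambda$. The average penalty is $1/(2\theta)$. ∎

### 5.2 The Filter

Define
$$g_x(\tau)=\mathbb E_{U\sim x[2\gamma]}\,q_U(\tau),\qquad s_t=\frac1\ell\log\frac{t(t+1)}{\xi^2}.$$
By Lemma 5.2(a) and (b), $g_x$ is a subflow with $g_x^+\ge\frac\theta2g_x$. So the following algorithm is well defined.

> **Algorithm 1:** $\mathtt{Univ}(x)$
>
> Set $\tau_0=\emptyset$, $W_0=1$ and $B_0=0$. For $t=1,2,\dots$:
>
> 1. Receive the query $\mathcal M_t$. Set $c_t=g_x^+(\tau_{t-1})/g_x(\tau_{t-1})$ and $W_t=W_{t-1}/c_t$.
> 2. Set $b_t=\dfrac{\xi}{t(t+1)}\min\{\xi W_t,\,1/\xi\}^{s_t}$ and $B_t=B_{t-1}+b_t$.
> 3. With probability $b_t/(1+B_t)$, halt.
> 4. Otherwise release $a$ with probability $g_x(\tau_{t-1}a)/g_x^+(\tau_{t-1})$, and set $\tau_t=\tau_{t-1}a$.

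The normalization $W_t$ is nondecreasing in $t$ and is determined by $\tau_{t-1}$. The exponent $s_t\ge2$ increases with $t$, and the definition of $b_t$ gives
$$W_t\le\xi^{-1}\ \Longrightarrow\ B_t\le\xi,\qquad\qquad W_t\ge\xi^{-2}\ \Longrightarrow\ b_t=1/\xi .\tag{2}$$

Let $Q_x$ be the flow obtained by running the algorithm without Step 3. By telescoping,
$$Q_x(\tau_t)=g_x(\tau_t)\,W_t,\qquad Q_x(\tau_{t-1})=g_x^+(\tau_{t-1})\,W_t .\tag{3}$$
The probabilities of passing Step 3 also telescope, so
$$\mathbb P[\text{release }\tau_t]=\frac{Q_x(\tau_t)}{1+B_t},\qquad\mathbb P[\text{release }\tau_{t-1}\text{, then halt}]=\frac{Q_x(\tau_{t-1})\,b_t}{(1+B_{t-1})(1+B_t)} .\tag{4}$$

### 5.3 Universality

**Lemma 5.3.** *Fix the analyst's coins, an antichain $A$, and numbers $0\le v_T(\tau)\le p_T(\tau)$ for $T\subseteq x$ and $\tau\in A$. The probability that the answers of $\mathtt{Univ}(x)$ begin with a member of $A$ is at least*
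$$\sum_{\tau\in A}\mathbb E_{T\sim x[\gamma]}\Big[v_T(\tau)-\frac{\Delta_T(v(\tau))}{2\theta}\Big]-\xi .$$

*Proof.* We claim that a sequence $\tau$ of length $t$ is released with probability at least $g_x(\tau)-\xi Q_x(\tau)$. We may assume $g_x(\tau)>0$. If $W_t>1/\xi$, the claimed bound is negative by (3). Otherwise, (2), (3) and (4) show that the probability is at least $(1-\xi)Q_x(\tau)\ge g_x(\tau)-\xi Q_x(\tau)$.

Sum the claim over $A$, using $\sum_{\tau\in A}Q_x(\tau)\le1$. Then apply Lemma 5.2(d), noting that a $\frac12$-subsample of $x[2\gamma]$ is distributed as $x[\gamma]$. ∎

*Proof of Theorem 5.1(2).* Given the coins $R$, let $A_R$ be the antichain of minimal sequences that attain the goal. Let $v_T(\tau)$ be the probability, given $R$, that the answers released by the competing rule on $T$ begin with $\tau$. The rule only releases faithful draws, so $v_T(\tau)\le p_T(\tau)$. On $x[\gamma]$ it attains the goal with probability $\mathbb E_{R,T}\sum_{\tau\in A_R}v_T(\tau)$.

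Fix $T$ and $j\in T$. Consider the event that the released answers begin with some $\tau\in A_R$ for which $v_T(\tau)>e\,v_{T-j}(\tau)$. Applying the privacy of the rule to this event gives
$$\mathbb E_R\sum_{\tau\in A_R}\big(v_T(\tau)-e\,v_{T-j}(\tau)\big)_+\le\delta .$$
Summing over $j$ gives $\mathbb E_R\sum_{\tau\in A_R}\Delta_T(v(\tau))\le|T|\delta$. Now average Lemma 5.3 over $R$, and use $\mathbb E|T|=\gamma|x|$. ∎

### 5.4 Privacy

*Proof of Theorem 5.1(1).* Fix the analyst's coins. Write $\{z,z'\}=\{y,y+i\}$ with $i\notin y$, and put $\alpha=2\gamma$, so that $\alpha\le1/18$. Unprimed quantities $c_t,W_t,b_t,B_t$ refer to $z$. Primed ones refer to $z'$ along the same answers.

**Step 1: isolating one person.** Define
$$h=\mathbb E_{U\sim y[\alpha]}\,q_{U+i},\qquad\mu=\mathbb E_{U\sim y[\alpha]}\,P_{U+i}.$$
Then $h$ is a subflow, $\mu$ is a flow, and
$$g_{y+i}=(1-\alpha)g_y+\alpha h .$$
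Lemma 5.2(c) gives $h\le7g_y+\theta\mu$. We also have $g_y\le g_{y+i}/(1-\alpha)$. For either choice of $z$, it follows that
$$h\le8g_z+\theta\mu,\qquad g_{z'}\le2g_z+\theta\mu .\tag{5}$$
Summing over the next answer gives the same inequalities for $h^+,g_z^+,g_{z'}^+$, with $\mu^+=\mu$.

Let $(\tau_t)$ be drawn from $Q_z$. We obtain the interaction on $z$ by stopping this sequence according to Step 3 of the algorithm. Put
$$r_t=\frac{h(\tau_t)}{g_z(\tau_t)},\qquad\bar r_t=\frac{h^+(\tau_{t-1})}{g_z^+(\tau_{t-1})}.$$
The sampling rule gives $\mathbb E[r_t\mid\tau_{t-1}]\le\bar r_t$, and $h^+\le h$ gives $\bar r_t\le r_{t-1}/c_t$. Thus Lemma 4.2 applies.

Let $\psi(r)=1-\alpha+\alpha r$ if $z=y$, and let $\psi(r)=(1-\alpha r)/(1-\alpha)$ if $z=y+i$. In both cases,
$$\frac{g_{z'}(\tau_t)}{g_z(\tau_t)}=\psi(r_t),\qquad\frac{g^+_{z'}(\tau_{t-1})}{g^+_z(\tau_{t-1})}=\psi(\bar r_t).\tag{6}$$
Moreover $\psi(1)=1$, and on $[0,9]$ the function $\psi$ is positive and $\log\psi$ is $2\alpha$-Lipschitz.

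**Step 2: three likely events.** Each of the following has probability at least $1-\xi$.

* $E_1$: we have $\mu(\tau_t)\le Q_z(\tau_t)/\xi$ for all $t$. This is Theorem 4.1 for the supermartingale $\mu(\tau_t)/Q_z(\tau_t)$.
* $E_2$: the conclusion of Lemma 4.2 holds.
* $E_3$: the filter gives no answer in a round with $W_t\ge\xi^{-2}$. Given the sequence $(\tau_t)$, it survives the first such round with probability $1/(1+B_t)\le\xi$, by (2).

For the rest of the proof we assume that all three occur.

**Step 3: the normalizations are close.** Put $D=500\gamma\ell$, so that $D\le1/2$. We claim that whenever $W_t\le\xi^{-3}$,
$$\Big|\log\frac{W'_t}{W_t}\Big|\le D\qquad\text{and}\qquad\Big|\log\frac{Q_{z'}(\tau_t)}{Q_z(\tau_t)}\Big|\le D .\tag{7}$$
For $1\le u\le t$, the event $E_1$ and (3) give
$$\theta\mu(\tau_u)\le\xi^3W_u\,g_z(\tau_u)\le g_z(\tau_u),\qquad\theta\mu(\tau_{u-1})\le\xi^3W_u\,g_z^+(\tau_{u-1})\le g_z^+(\tau_{u-1}).$$
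So $r_u,\bar r_u\le9$ by (5). By (6), the primed quantities are well defined and $c'_u/c_u=\psi(\bar r_u)/\psi(r_{u-1})$. Since $\sum_{u\le t}\log(1/c_u)=\log W_t\le3\ell$, the event $E_2$ yields
$$\Big|\log\frac{W'_t}{W_t}\Big|\le2\alpha\sum_{u\le t}|\bar r_u-r_{u-1}|\le2\alpha\,(81\ell+36\ell)=468\gamma\ell .$$
Also $|\log\psi(r_t)|\le16\alpha\le32\gamma\ell$. Together with (3) and (6), this proves (7).

**Step 4: the halting weights are close.** Let $t$ be any round that the filter reaches, including the round in which it halts. We claim that
$$|\log(b'_t/b_t)|\le s_tD .\tag{8}$$
If $W_t\le\xi^{-3}$, this follows from (7) and the definition of $b_t$.

Suppose instead that $W_t>\xi^{-3}$. By $E_3$ we have $W_{t-1}<\xi^{-2}$, so (7) gives $Q_{z'}(\tau_{t-1})\ge Q_z(\tau_{t-1})/2$. Using (3), (5) and $E_1$,
$$\frac1{W'_t}=\frac{g^+_{z'}(\tau_{t-1})}{Q_{z'}(\tau_{t-1})}\le\frac{4g_z^+(\tau_{t-1})+2\theta\mu(\tau_{t-1})}{Q_z(\tau_{t-1})}\le\frac4{W_t}+2\xi^3\le6\xi^3\le\xi^2 .$$
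Hence $b_t=b'_t=1/\xi$ by (2), which proves (8).

**Step 5: the privacy loss.** Let $t$ be a round that the filter reaches. By (8) and the monotonicity of $s_t$, each of $b_t$, $1+B_{t-1}$ and $1+B_t$ is within a factor $e^{s_tD}$ of its primed version. By $E_3$, the bound (7) applies to the released answers. Both expressions in (4) therefore give
$$|\mathtt{Loss}_t|\le D+3s_tD\le4s_tD=2000\,\gamma\log\frac{t(t+1)}{\xi^2}.$$
After the filter halts, the loss does not change. ∎

### 5.5 Paying Only for the Actual Data

Lemma 5.3 involves only subsets of $x$, and only on average. It therefore also applies to analysts whose queries have no worst-case guarantee. Write $\mathrm D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_P[(P/Q)^{\lambda-1}]$ for the Rényi divergence.

**Corollary 5.4.** *Let $1\le|x|\le n$, $\delta\in(0,1)$ and $\lambda=1+2\log(n/\delta)$. Suppose that, with probability at least $1-\delta$ over $T\sim x[\gamma]$ and the unfiltered interaction on $T$,*
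$$\sum_{t=1}^k\mathrm D_\lambda\big(\mathcal M_t(T)\,\big\|\,\mathcal M_t(T-j)\big)\le\frac12\qquad\text{for every }j\in T .$$
*Then the view under $\mathtt{Univ}(x)$ is within total variation distance $\xi+\delta/\xi^4$ of the unfiltered view on $x[\gamma]$.*

*Proof.* Fix $T$ and $j\in T$. Let $L_t=\log(p_T(\tau_t)/p_{T-j}(\tau_t))$, and let $S_t$ be the sum of the first $t$ divergences. The process $\exp((\lambda-1)(L_t-S_t))$, stopped before $S_t$ exceeds $1/2$, is a martingale of mean one under $p_T$. Hence
$$\mathbb P[L_k>1,\ S_k\le1/2]\le e^{-(\lambda-1)/2}=\delta/n .$$
By a union bound, the probability over $T$ and the interaction that $L_k>1$ for some $j\in T$ is at most $2\delta$.

Apply Lemma 5.3 with $v=p$ to any set of complete transcripts, and average over the coins. The violation $\Delta_T(p(\tau))$ is at most $p_T(\tau)$, and it vanishes unless $L_k>1$ for some $j$. So the total penalty is at most $2\delta/(2\theta)$. ∎

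For example, suppose query $t$ adds discrete Gaussian noise of scale $\sigma_t$ to an integer vector $f_t(T)$. The divergence is then at most $\lambda\|f_t(T)-f_t(T-j)\|_2^2/(2\sigma_t^2)$ [CKS20]. So it suffices that, with probability $1-\delta$,
$$\sum_t\frac{\|f_t(T)-f_t(T-j)\|_2^2}{\sigma_t^2}\le\frac1\lambda\qquad\text{for every }j\in T .$$
This is a per-instance condition in the sense of [Wan19]. Nobody has to verify it, because the filter is private whether or not it holds.

## 6 Lower Bounds for Universal Filters

Our filter alters some answers and competes only on a subsample. We show that neither feature can be removed in general.

**Proposition 6.1.** *Let $|\mathcal X|\ge1/\delta$. Suppose a filter draws $T\sim x[\gamma]$ and can only release faithful answers on $T$ or halt, with its decisions depending arbitrarily on $x$, $T$ and the answers. If it is $(\varepsilon_g,\delta_g)$-valid and $(\gamma,0,\delta,\beta)$-transparent on the empty dataset, then $\gamma\le e^{\varepsilon_g}\beta+2\delta_g$.*

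*Proof.* The analyst of Example 2 with uniform $u$ is $(0,\delta)$-DP. So for some fixed $u$, the filter halts with probability at most $\beta$ on the empty dataset, where it never answers "yes." On the dataset $\{u\}$, it must halt or answer "yes" whenever $u\in T$. By validity, these outcomes have probabilities at most $e^{\varepsilon_g}\beta+\delta_g$ and $\delta_g$. ∎

The next theorem applies to all filters.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $\gamma,\varepsilon\in(0,1]$, $\varepsilon_g\in(0,1/5]$ and $\delta\in(0,1/10]$. Let $n\ge C\log(1/\delta)/(\varepsilon\gamma)$ and $0<\delta_g\le1/n^2$, and let $|\mathcal X|$ be sufficiently large in terms of these parameters. If a $k$-round filter is $(\varepsilon_g,\delta_g)$-valid and is $(\gamma,\varepsilon,\delta,1/10)$-transparent on all datasets of size $n$, then*
$$\gamma\le C\,\frac{\varepsilon_g\log(1/\delta)}{\log(k/\delta_g)} .$$

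We will show that a transparent filter can privately repeat a stream of symbols shared by only $O(\log(1/\delta)/\gamma)$ people. We first bound the number of people that this task requires.

A *key* is an element of $Z=[N]\times\{0,1,\dots,m\}^{k-1}$, that is, an index together with a string. For $s\in[m]^{k-1}$ let $K_s=[N]\times\{s\}$. Consider an algorithm $\mathcal E$ that maps subsets of $Z$ to strings of length $k-1$. We call $\mathcal E$ *online* if, on inputs with exactly one key of each index, the law of its first $t$ output symbols depends only on the first $t$ symbols of each key.

**Lemma 6.3.** *Let $\varepsilon_g\le1/5$, $n\ge16N$, $0<\delta_g\le1/n^2$ and $m=\lceil1/\delta_g\rceil$. Suppose $\mathcal E$ is online and $(\varepsilon_g,\delta_g)$-DP, and $\mathbb P[\mathcal E(K_s)=s]\ge0.85$ for every $s\in[m]^{k-1}$. Then $N=\Omega(\log(k/\delta_g)/\varepsilon_g)$.*

The dependence on $\delta_g$ comes from a standard packing argument. The dependence on $k$ adapts the halving argument of Cohen, Lyu, Nelson, Sarlós and Stemmer [CLN+24] for threshold monitoring.

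*Proof.* Some $s\in[m]^{k-1}$ is output by $\mathcal E(\emptyset)$ with probability at most $\delta_g$. By (1),
$$0.85\le e^{N\varepsilon_g}(N+1)\delta_g\le e^{N\varepsilon_g}\sqrt{\delta_g}.$$
Hence $N\varepsilon_g\ge\frac14\log(1/\delta_g)$.

Put $J=\lfloor\log_2(k-1)\rfloor$ and $w=\lfloor1/(5\varepsilon_g)\rfloor\ge1/(10\varepsilon_g)$. It remains to show that $N>wJ$, so suppose that $N\le wJ$.

A *schedule* is a vector $d\in([k-1]\cup\{\infty\})^N$. Draw $s$ uniformly, and run $\mathcal E$ on the input whose $i$th key is $s$ with all symbols from position $d_i$ onward replaced by $0$. Let $\sigma$ be the first position where the output differs from $s$, or $\infty$ if there is none. Write $\mathbb P_d$ for the law of $\sigma$. We use three facts.

* Changing an entry of $d$ from $\infty$ to $t$ does not change $\mathbb P_d[\sigma<t]$, because $\mathcal E$ is online.
* Changing $w'\le w$ entries takes an event of probability $u$ to one of probability at most $\frac32u+3w'\delta_g$. This is (1) at distance $2w'$, since $e^{2/5}<3/2$.
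* If all $d_i\le t$, then $\mathbb P_d[\sigma\le t]\ge1-1/m$, because the input is independent of $s_t$.

Start with $d=(\infty,\dots,\infty)$ and $I=\{1,\dots,2^J\}$, and consider the potential
$$\Psi=\mathbb P_d[\sigma<\min I]+2\,\mathbb P_d[\sigma\in I].$$
Initially $\Psi\le0.3$. We repeat the following step $J$ times. Let $u_1$ and $u_2$ be the probabilities that $\sigma$ lies in the left and right halves of $I$. Replace $I$ by its left half if $u_1\le u_2$, and by its right half otherwise. Then set $w$ infinite entries of $d$ to the new value of $\min I$, or all remaining infinite entries if there are fewer.

Suppose a step changes $w'$ entries. Up to an added $6w'\delta_g$, the term $2(u_1+u_2)$ of $\Psi$ is replaced by at most $3u_1$ in the first case, and by at most $u_1+3u_2$ in the second. In each case the new term is at most $2(u_1+u_2)$.

At the end, $I$ is a single point $t$ and all $d_i\le t$. Therefore
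$$1-1/m\le\Psi\le0.3+6N\delta_g<1/2,$$
which is a contradiction. ∎

*Proof of Theorem 6.2.* Let $N=\lceil(4/\gamma)\log(8/\delta)\rceil$ and $m=\lceil1/\delta_g\rceil$. For large $C$ we have $n\ge16N$. Let $Y$ be a set of $n-N$ further symbols, disjoint from $Z$. An injection $\varphi:Y\cup Z\to\mathcal X$ defines the following queries on a dataset $T$.

* The first query computes $G(T)=|T\cap\varphi(Y)|-|T\setminus\varphi(Y)|$. It answers "pass" if $G(T)+\mathrm{Lap}(1/\varepsilon)\ge\gamma n/2$, and "fail" otherwise.
* After "pass," query $t+1$ returns the largest $t$th symbol among the keys in $\varphi^{-1}(T)$, or $0$ if there are none. After any other first answer, the remaining queries are constant.

For a dataset $x$ of size $n$ and a string $s\in[m]^{k-1}$, let $\mathcal A_{x,s}$ be the analyst who draws $\varphi$ uniformly subject to $\varphi(Y\cup K_s)=x$ and then asks these queries.

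**The analyst $\mathcal A_{x,s}$ is $(\varepsilon,\delta)$-DP.** Consider the ideal view in which the answers after "pass" are always $s$. It is $(\varepsilon,0)$-DP, because $G$ has sensitivity one. Since $1+e^\varepsilon\le4$, it suffices to show that on every fixed $T$ the real and ideal views differ with probability at most $\delta/4$.

If $|T\cap x|<\gamma n/4$ or $|T|>2n$, then $G(T)<\gamma n/4$. The first query then passes with probability at most $e^{-\varepsilon\gamma n/4}\le\delta/4$.

Otherwise, $\varphi(K_s)$ is a uniformly random $N$-subset of $x$, so it misses $T$ with probability at most $(1-\gamma/4)^N\le\delta/8$. Some key outside $K_s$ lands in $T$ with probability at most $2n|Z|/(|\mathcal X|-n)$, which is at most $\delta/8$ for a large universe. If neither event occurs, the two views agree.

**The filter must return $s$.** On $T\sim x[\gamma]$, the quantity $G(T)+\mathrm{Lap}(1/\varepsilon)$ has mean $\gamma(n-2N)\ge7\gamma n/8$ and variance at most $\gamma n+2/\varepsilon^2$. By Chebyshev's inequality, the first query passes with probability at least $0.97$ when $C$ is large. Also $T$ meets $\varphi(K_s)$ with probability at least $1-\delta/8$, and it contains no other key. So the unfiltered answers are $(\text{pass},s)$ with probability at least $0.95$. By transparency, the filter on $x$ gives these answers with probability at least $0.85$.

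**The reduction.** Define $\mathcal E(K)$ for $K\subseteq Z$ as follows. Draw a uniformly random injection $\varphi$, run the filter on $\varphi(Y\cup K)$ with the queries above, and output the last $k-1$ answers, writing $0$ for missing ones.

This algorithm is $(\varepsilon_g,\delta_g)$-DP because the filter is valid. Conditioning on $x=\varphi(Y\cup K_s)$ shows that $\mathbb P[\mathcal E(K_s)=s]\ge0.85$.

To see that $\mathcal E$ is online, let $K$ and $K'$ each have one key per index, with corresponding keys agreeing in their first $t$ symbols. Let $\pi$ be the permutation of $Y\cup Z$ that swaps corresponding keys and fixes everything else. Then $\varphi\circ\pi$ is uniform, it defines the same first $t+1$ queries as $\varphi$, and it maps $Y\cup K'$ to $\varphi(Y\cup K)$. So the first $t$ output symbols have the same law on $K$ and on $K'$.

Lemma 6.3 now gives $N=\Omega(\log(k/\delta_g)/\varepsilon_g)$. Since $N=O(\log(1/\delta)/\gamma)$, the theorem follows. ∎

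The guarantees of the filters in [RRUV16] do not depend on the number of rounds. Theorem 6.2 shows that on large universes no universal filter can share this property, and Theorem 5.1 shows that a logarithmic dependence is enough.
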